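\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\cA{{\cal A}}
\def\cE{{\cal E}}
\def\cG{{\cal G}}
\def\cK{{\cal K}}
\def\cN{{\cal N}}
\def\cO{{\cal O}}
\def\cQ{{\cal Q}}
\def\cS{{\cal S}}
\def\cT{{\cal T}}
\def\cY{{\cal Y}}
\def\norm#1{\|#1\|}
\def\inprod#1#2{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\bf On the computation of a generalized Jacobian of the projector over degenerate spectrahedra and convex conic sets}
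\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Sun and Toh found an explicit generalized Jacobian, in the sense of Han and Sun, of the Euclidean projector over a polyhedron. We extend their formula to every spectrahedron, and to convex sets defined by $C^2$ scalar or matrix inequalities with a Slater point. At every point, the extended formula gives an element of the B-subdifferential, and hence of the Clarke generalized Jacobian. We do not assume constraint nondegeneracy, constant rank, strict complementarity or uniqueness of multipliers. For scalar inequalities the element is found by linear programming. For matrix inequalities it is found with probability one from a facial reduction, a linear semidefinite program and a pseudo-inverse. The proof rests on a general result on the proximal mapping of a definable convex function composed with a $C^2$ mapping: its B-subdifferential contains that of its directional derivative. We show that this result fails without the smoothness, the definability or the constraint qualification. We also give a spectrahedron for which the classical sensitivity formula is not a Clarke generalized Jacobian, whichever multiplier is used.
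\end{abstract}

\noindent\textbf{Keywords:} Spectrahedron, Euclidean projector, generalized Jacobian, degeneracy, Newton's method

\noindent\textbf{AMS subject classifications:} 49J52, 90C22, 90C25, 90C31.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A spectrahedron is a set of the form
\begin{equation}\label{eq:D}
D=\{z\in\Re^n\mid Bz=c,\ \cG(z)\succeq 0\},
\end{equation}
where $\cG$ is an affine mapping into the space $\cS^k$ of $k\times k$ symmetric matrices. Polyhedra, such as the Birkhoff polytope, arise when $\cG$ is diagonal. Other examples are the doubly nonnegative cone and the set of positive semidefinite doubly stochastic matrices. This paper is concerned with the Euclidean projector
\[
\Pi_D(x):=\arg\min\Big\{\frac12\norm{z-x}^2\mid z\in D\Big\}
\]
over such sets and over their nonlinear analogues. Given an arbitrary point $x$, we want to write down an element of the B-subdifferential $\partial_B\Pi_D(x)$, using only the first and second derivatives of the constraints at $\Pi_D(x)$. Such a matrix is what a semismooth Newton method needs when the whole constraint $z\in D$ is handled by projection.

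For a polyhedron $D=\{z\mid \widetilde Az\ge b,\ Bz=c\}$, Han and Sun \cite{HS} introduced a computable superset of $\partial_B\Pi_D(x)$. Li, Sun and Toh \cite[Theorem 1]{LST} proved that this superset contains
\begin{equation}\label{eq:P0}
P_0:=I_n-C_0^T(C_0C_0^T)^\dagger C_0,
\end{equation}
where $C_0$ consists of $B$ and the rows of $\widetilde A$ that are active at $\Pi_D(x)$. The formula requires no linear independence and does not depend on the description of $D$. They did not decide whether $P_0$ is a Clarke generalized Jacobian. In fact $P_0\in\partial_B\Pi_D(x)$, as one can read off from the description of this set by the faces of the critical cone \cite{Rob92,GO22}. More recently, Yang, Gu and Yuan \cite{YGY} showed that the Han--Sun mapping is conservative and that it equals $\partial_B\Pi_D$ under the linear independence constraint qualification. Ding, Feng and Li \cite{DFL} used it to solve degenerate projection problems, and Li, Lin and Toh \cite{LLT} determined the B-subdifferential for an affinely constrained $\ell_1$ regularizer. All of these results concern piecewise affine mappings.

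Less is known for curved sets. For scalar inequalities satisfying the constant rank condition, $\Pi_D$ is piecewise smooth \cite{PR}, and generalized derivatives can be obtained from linear and quadratic programs \cite{RD,SJB}. Gfrerer and Outrata \cite{GO16} studied the limiting coderivative of the normal cone mapping of an inequality system under a 2-regularity condition. They also showed that the Mangasarian--Fromovitz condition alone does not allow this coderivative to be determined from second order data. For conic constraints, implicit differentiation of the KKT system is valid under constraint nondegeneracy and strict complementarity \cite{BS}, but degeneracy occurs in basic examples \cite{CLST,IJTW}. Without nondegeneracy, formulas for the \emph{directional} derivative of $\Pi_D$ are available \cite{BCS,GM}. They describe $\Pi_D$ at $x$ only, whereas $\partial_B\Pi_D(x)$ consists of limits of Jacobians at nearby points. We are not aware of an earlier formula that yields an element of $\partial_B\Pi_D(x)$ for every spectrahedron and every $x$.

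We provide such a formula. Let $L$ be the lineality space of the tangent cone to $D$ at $\Pi_D(x)$. For $d\in L$, let $2q(d)$ be the largest curvature in the direction $d$ that a Lagrange multiplier assigns to the constraints; see \eqref{eq:q}. Our main result, Theorem \ref{thm:main}, states that
\begin{equation}\label{eq:intro}
\big(I_L+\nabla^2q(d)\big)^{-1}\Pi_L\ \in\ \partial_B\Pi_D(x)
\end{equation}
for all $d\in L$ outside a closed set of lower dimension. Both $L$ and $q$ depend only on $D$ and $x$. For a polyhedron, $q=0$ and the matrix in \eqref{eq:intro} is $P_0$. Theorem \ref{thm:sdp} expresses this matrix by a single pseudo-inverse for all spectrahedra, and for all strictly feasible sets \eqref{eq:D} with a matrix concave $C^2$ mapping $\cG$. The expression contains a term that comes from the curvature of the multiplier set and is absent from the classical formula. In general this term cannot be dropped (Proposition \ref{prop:fail}).

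The main step is Theorem \ref{thm:incl}, which shows that every Jacobian of the directional derivative $\Pi_D'(x;\cdot)$ belongs to $\partial_B\Pi_D(x)$. For the semidefinite and Lorentz cones this is due to Pang, Sun and Sun \cite{PSS}, and for semialgebraic mappings it follows from a short o-minimality argument. In our setting the projector need not be semialgebraic, piecewise smooth or even semismooth, and its Jacobians need not converge along rays. We use a Thom stratification to bound the limiting Jacobians from one side, and then obtain equality from the divergence theorem. Thom stratifications were applied to limits of gradients of definable families by Schechtman \cite{Sch}. Passing from weak to strong convergence by an extremality argument is a classical idea \cite{Vis}.

Section \ref{sec:gen} proves the two general theorems, and Section \ref{sec:proc} turns them into procedures for scalar and matrix inequalities. Section \ref{sec:qp} applies the result to quadratic programming over a spectrahedron. Section \ref{sec:ex} contains the counterexamples, and Section \ref{sec:con} concludes.

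We use the following notation. For a Lipschitz mapping $\Phi$, the set $\partial_B\Phi(x)$ consists of the limits of Jacobians $\Phi'(x_k)$ at points of differentiability $x_k\to x$. It is compact, and its convex hull $\partial\Phi(x)$ is the Clarke generalized Jacobian. We write $\delta_D$ for the indicator function of $D$, $N_D$ for its normal cone, $I_L$ for the identity on a subspace $L$, and $\dagger$ for the Moore--Penrose pseudo-inverse. The norm $\norm{\cdot}$ is the Euclidean or Frobenius norm, and $\norm{\cdot}_2$ is the spectral norm.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Generalized Jacobians of the projector over convex conic sets}\label{sec:gen}

The proofs in this section work for proximal mappings, so we state the results in that form. Let $f:\Re^n\to(-\infty,+\infty]$ be proper, closed and convex, and let $\Prox_f:=(I_n+\partial f)^{-1}$. The projector $\Pi_D$ is the case $f=\delta_D$. Fix $x\in\Re^n$ and put
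\[
\bar z:=\Prox_f(x),\qquad \bar v:=x-\bar z\in\partial f(\bar z).
\]

The word \emph{definable} refers to a fixed o-minimal structure on the real field. In Sections \ref{sec:proc} and \ref{sec:qp} it can be read as \emph{semialgebraic}. We use the stability of definability under first order constructions, together with the following facts. The first three are standard \cite{vdDM}. The fourth is the existence of Thom stratifications \cite{Loi}; see also \cite[Proposition 2.11]{Sch}.
\begin{itemize}
\item[(D1)] A bounded definable function on $(0,\varepsilon)$ has a limit at $0$. A definable null subset of $\Re$ is finite.
\item[(D2)] A definable set is a finite disjoint union of definable $C^1$ manifolds. A definable mapping on $\Re^n$ is $C^2$ outside a closed definable set of dimension less than $n$. Such a set is null.
\item[(D3)] The critical values of a definable $C^1$ mapping from a manifold into $\Re^n$ form a definable set of dimension less than $n$.
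\item[(D4)] Let $\varphi$ be a continuous definable real function on a closed definable set. The set has a finite partition into connected definable $C^1$ manifolds (strata), on each of which $\varphi$ is $C^1$ and of constant rank, with the following property. If points $p_k$ of a stratum $S'$ converge to a point $p$ of another stratum $S$, and the kernels of $d(\varphi|_{S'})(p_k)$ converge to a subspace $\cT$, then $\cT$ contains the kernel of $d(\varphi|_S)(p)$.
\end{itemize}

\begin{assumption}\label{ass:1}
On an open neighborhood $\cO$ of $\bar z$ we have $f=\theta\circ G$, where $G:\cO\to\Re^m$ is $C^2$ and $\theta$ is proper, closed, convex and definable. Moreover:
\begin{itemize}
\item[(a)] there is $\kappa>0$ such that, for every $(z,v)\in\gph\partial f$ near $(\bar z,\bar v)$, some $y\in\partial\theta(G(z))$ satisfies $G'(z)^Ty=v$ and $\norm{y}\le\kappa$;
\item[(b)] the matrix $H_y:=\sum_{i=1}^m y_i\nabla^2G_i(\bar z)$ is positive semidefinite for every $y$ in the multiplier set
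\[
M:=\{y\in\partial\theta(G(\bar z))\mid G'(\bar z)^Ty=\bar v\}.
\]
\end{itemize}
\end{assumption}

The mapping $G$ need not be definable. We write $A:=G'(\bar z)$ and denote by $Q:=G''(\bar z)$ the symmetric bilinear second derivative, so that $\inprod{y}{Q(u,u')}=\inprod{u}{H_yu'}$ for all $y\in\Re^m$.

\begin{remark}\label{rmk:cq}
Condition (b) holds when the functions $\inprod{y}{G(\cdot)}$, $y\in M$, are convex. For $f=\delta_D$ and $\theta=\delta_K$, condition (a) follows from the local error bound
\begin{equation}\label{eq:eb}
\dist(z,D)\le\kappa_0\dist(G(z),K)\quad\text{for all $z$ near $\bar z$}.
\end{equation}
Indeed, let $z\in D$ be near $\bar z$ and let $v\in N_D(z)$. Since $\inprod{v}{z'-z}\le\norm{v}\dist(z',D)$ for all $z'$, the point $z$ locally minimizes $\kappa_0\norm{v}\dist(G(\cdot),K)-\inprod{v}{\cdot}$. The chain rule gives $y\in N_K(G(z))$ with $G'(z)^Ty=v$ and $\norm{y}\le\kappa_0\norm{v}$. The bound \eqref{eq:eb} holds for linear inequality systems, under Robinson's constraint qualification (see \cite{BS} for both), and for scalar constraints of constant rank \cite{MS}.
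\end{remark}

\subsection{Jacobians of the directional derivative}

We need two lemmas. The first bounds a Jacobian of $\Prox_f$ by means of an arbitrary curve in the graph of $\partial\theta$.

\begin{lemma}\label{lem:ineq}
Let $f=\theta\circ G$ on $\cO$ as above. Suppose that $\Prox_f$ has Jacobian $J$ at $x'$, that $z:=\Prox_f(x')\in\cO$, and that $y\in\partial\theta(G(z))$ satisfies $G'(z)^Ty=x'-z$. Let $(a,b)$ be the velocity at $(G(z),y)$ of a $C^1$ curve in $\gph\partial\theta$. Then, for all $\xi\in\Re^n$ and $u:=J\xi$,
\begin{equation}\label{eq:ineq}
\inprod{\xi-u}{u}\ \ge\ \inprod{y}{G''(z)(u,u)}+2\inprod{b}{G'(z)u}-\inprod{b}{a}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi$ be a proper convex function, and let $(z(s),v(s))\in\gph\partial\varphi$ have derivative $(\dot z,\dot v)$ at $s=0$. We claim that, as $s\downarrow0$,
\begin{equation}\label{eq:exp}
\varphi(z(s))=\varphi(z(0))+\inprod{v(0)}{z(s)-z(0)}+\tfrac{s^2}{2}\inprod{\dot v}{\dot z}+o(s^2).
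\end{equation}
After subtracting a linear function we may assume $v(0)=0$. Fix an integer $\ell\ge1$ and put $s_j=js/\ell$. By convexity,
\[
\inprod{v(s_{j-1})}{z(s_j)-z(s_{j-1})}\le\varphi(z(s_j))-\varphi(z(s_{j-1}))\le\inprod{v(s_j)}{z(s_j)-z(s_{j-1})}.
\]
Summing over $j=1,\dots,\ell$ shows that all cluster values of $s^{-2}(\varphi(z(s))-\varphi(z(0)))$ lie between $\frac{\ell-1}{2\ell}\inprod{\dot v}{\dot z}$ and $\frac{\ell+1}{2\ell}\inprod{\dot v}{\dot z}$. Letting $\ell\to\infty$ proves \eqref{eq:exp}.

Now take $z(s)=\Prox_f(x'+s\xi)$ and $v(s)=x'+s\xi-z(s)$. By \eqref{eq:exp},
\[
f(z(s))=f(z)+\inprod{x'-z}{z(s)-z}+\tfrac{s^2}{2}\inprod{\xi-u}{u}+o(s^2).
\]
Let $(w(s),y(s))$ be the given curve in $\gph\partial\theta$. The subgradient inequality and \eqref{eq:exp} for $\theta$ give
\begin{align*}
f(z(s))&\ge\theta(w(s))+\inprod{y(s)}{G(z(s))-w(s)}\\
&=f(z)+\inprod{y}{G(z(s))-G(z)}+\tfrac{s^2}{2}\inprod{b}{a}+s^2\inprod{b}{G'(z)u-a}+o(s^2).
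\end{align*}
Finally, $\inprod{y}{G(z(s))-G(z)}=\inprod{x'-z}{z(s)-z}+\frac{s^2}{2}\inprod{y}{G''(z)(u,u)}+o(s^2)$. Comparing the terms of order $s^2$ yields \eqref{eq:ineq}.
\end{proof}

The second lemma supplies the curves.

\begin{lemma}\label{lem:thom}
Let $\Sigma$ be a relatively closed definable subset of $(0,\infty)\times\Re^{n_1}$. Put $\Sigma_t:=\{p\mid(t,p)\in{\rm cl}\,\Sigma\}$ for $t\ge0$. Let $Z\subseteq\Sigma_0$ be definable and let $\pi:\Re^{n_1}\to\Re^n$ be polynomial.
\begin{itemize}
\item[(i)] For every $p\in\Sigma_0$, $\dist(p,\Sigma_t)\to0$ as $t\downarrow0$.
\item[(ii)] There is a null set $\cN\subset\Re^n$ with the following property. Let $t_k\downarrow0$, $p_k\in\Sigma_{t_k}$ and $p_k\to p\in Z$ with $\pi(p)\notin\cN$, and let $\xi\in\Re^n$. Then some $C^1$ curve in $Z$ passes through $p$ with a velocity $\dot p$ satisfying $\pi'(p)\dot p=\xi$. Along a subsequence, there are $C^1$ curves in $\Sigma_{t_k}$ passing through $p_k$ with velocities $\dot p_k\to\dot p$.
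\end{itemize}
\end{lemma}

\begin{proof}
The definable function $\min\{1,\dist(p,\Sigma_t)\}$ has lower limit $0$ as $t\downarrow 0$, so (i) follows from (D1).

For (ii), apply (D4) to the coordinate $t$ on ${\rm cl}\,\Sigma$. On a stratum $S$ that meets $\{t=0\}$, the function $t$ attains its minimum. It therefore has rank zero, and $S\subseteq\{t=0\}$. By (D2), partition $\{0\}\times Z$ into finitely many definable $C^1$ manifolds $\{0\}\times Z_i$, each contained in a stratum. Let $\cN$ be the union of the sets of critical values of the mappings $\pi|_{Z_i}$. It is null by (D3).

Let $p\in Z_i$ and $\pi(p)\notin\cN$. There is a vector $\dot p$ tangent to $Z_i$ at $p$ with $\pi'(p)\dot p=\xi$. Pass to a subsequence along which the points $(t_k,p_k)$ lie in one stratum $S'$ and the kernels of $d(t|_{S'})$ at these points converge. By (D4), their limit contains $(0,\dot p)$. Since $t|_{S'}$ has constant rank, these kernels are the tangent spaces of the manifolds $S'\cap\{t=t_k\}$. This gives the required curves.
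\end{proof}

For $t>0$, define the nonexpansive mapping
\[
F_t(h):=t^{-1}\big(\Prox_f(x+th)-\bar z\big),\qquad h\in\Re^n .
\]

\begin{theorem}\label{thm:incl}
Under Assumption \ref{ass:1}, the directional derivative $F:=\lim_{t\downarrow0}F_t$ exists and is definable, and $F_t'\to F'$ in $L^2$ on every ball. Moreover, $F'(h)\in\partial_B\Prox_f(x)$ whenever $F$ is differentiable at $h$. Consequently,
\[
\partial_BF(0)\subseteq\partial_B\Prox_f(x).
\]
\end{theorem}

\begin{proof}
Write $p=(d,r,y,\eta)\in\Re^n\times\Re^m\times\Re^m\times\Re^n$ and define
\begin{gather*}
\Sigma:=\Big\{(t,p)\ \Big|\ t>0,\ \ y\in\partial\theta\big(G(\bar z)+tAd+\tfrac{t^2}{2}r\big),\ \ A^Ty=\bar v+t\eta\Big\},\\
Z:=\{p\in\Sigma_0\mid r=Q(d,d)\},\qquad \pi(p):=d+\eta+H_yd .
\end{gather*}
The mapping $G$ enters only through the constants $G(\bar z)$, $A$ and $Q$, so Lemma \ref{lem:thom} applies. Since $\gph\partial\theta$ is closed, $y\in M$ for every $p\in Z$.

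\smallskip
\emph{Step 1: lifting the difference quotients.} Fix $h$ and $t_k\downarrow0$. Put
\[
d_k:=F_{t_k}(h),\qquad z_k:=\bar z+t_kd_k,\qquad v_k:=\bar v+t_k(h-d_k)\in\partial f(z_k).
\]
Then $\norm{d_k}\le\norm{h}$. For large $k$, let $y_k$ be a multiplier for $(z_k,v_k)$ as in Assumption \ref{ass:1}(a), and put
\[
r_k:=\frac{2}{t_k^2}\big(G(z_k)-G(\bar z)-t_kAd_k\big),\qquad
\eta_k:=\frac{A^Ty_k-\bar v}{t_k}=h-d_k-\frac{(G'(z_k)-A)^Ty_k}{t_k}.
\]
Then $p_k:=(d_k,r_k,y_k,\eta_k)\in\Sigma_{t_k}$. Take any subsequence along which $(d_k,y_k)\to(d,y)$. Since $G$ is $C^2$, we have $r_k\to Q(d,d)$ and $\eta_k\to h-d-H_yd$. Thus
\begin{equation}\label{eq:lift}
p_k\to p\in Z,\qquad \pi(p)=h,\qquad\norm{y}\le\kappa .
\end{equation}

\smallskip
\emph{Step 2: existence and definability of $F$.} Let $p^1,p^2\in Z$ and $e:=d^1-d^2$. By Lemma \ref{lem:thom}(i), both points can be approximated by points of the same set $\Sigma_t$ as $t\downarrow0$. Apply the monotonicity of $\partial\theta$ to the approximating points, divide by $t^2$ and pass to the limit. This gives
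\[
\inprod{\eta^1-\eta^2}{e}+\tfrac12\inprod{y^1-y^2}{Q(d^1+d^2,e)}\ge0 .
\]
By Assumption \ref{ass:1}(b), it follows that
\begin{align*}
\inprod{\pi(p^1)-\pi(p^2)}{e}
&\ge\norm{e}^2+\inprod{H_{y^1}d^1-H_{y^2}d^2-\tfrac12(H_{y^1}-H_{y^2})(d^1+d^2)}{e}\\
&=\norm{e}^2+\tfrac12\inprod{(H_{y^1}+H_{y^2})e}{e}\ \ge\ \norm{e}^2 .
\end{align*}
So on $Z$ the component $d$ is determined by $\pi(p)$. In view of \eqref{eq:lift}, $F_t(h)$ has exactly one cluster point $F(h)$, and
\begin{equation}\label{eq:graph}
\gph F=\{(\pi(p),d)\mid p\in Z\}.
\end{equation}
Hence $F$ is definable. As the mappings $F_t$ are nonexpansive, so is $F$, and the convergence is locally uniform.

\smallskip
\emph{Step 3: a one-sided bound.} Fix $t_k\downarrow0$. By Rademacher's theorem, almost every $h$ lies outside $\cN$ and is a point of differentiability of $F$ and of every $F_{t_k}$. Fix such an $h$. Put $P:=F'(h)$ and $J_k:=F_{t_k}'(h)=\Prox_f'(x+t_kh)$, and let $J$ be a cluster point of $\{J_k\}$. We claim that
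\begin{equation}\label{eq:oneside}
\norm{(P-J)\xi}^2\le\inprod{\xi}{(P-J)\xi}\qquad\forall\,\xi\in\Re^n .
\end{equation}
Fix $\xi$, and pass to a subsequence along which $J_k\to J$ and \eqref{eq:lift} holds. Let $\dot p=(\dot d,\dot r,\dot y,\dot\eta)$ and $\dot p_k\to\dot p$ be given by Lemma \ref{lem:thom}(ii). Differentiating $d=F(\pi(p))$, $r=Q(d,d)$ and $\pi(p)$ along the curve in $Z$, we obtain
\[
\dot d=P\xi,\qquad \dot r=2Q(d,\dot d),\qquad \dot\eta+H_{\dot y}d=\xi-R\dot d,\qquad\text{where } R:=I_n+H_y\succeq I_n .
\]
Differentiating along the curve in $\Sigma_{t_k}$ gives $A^T\dot y_k=t_k\dot\eta_k$. This curve induces a curve in $\gph\partial\theta$ through $(G(z_k),y_k)$. After its parameter is rescaled, the velocity of the induced curve is
\[
(a_k,b_k)=\big(A\dot d_k+\tfrac{t_k}{2}\dot r_k,\ t_k^{-1}\dot y_k\big).
\]
Put $u_k:=J_k\xi$ and $u:=J\xi$. Although $b_k$ may be unbounded, we have
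\begin{align*}
\inprod{b_k}{G'(z_k)u_k}&=\inprod{\dot\eta_k}{u_k}+\inprod{\dot y_k}{t_k^{-1}(G'(z_k)-A)u_k}\ \longrightarrow\ \inprod{\xi-R\dot d}{u},\\
\inprod{b_k}{a_k}&=\inprod{\dot\eta_k}{\dot d_k}+\tfrac12\inprod{\dot y_k}{\dot r_k}\ \longrightarrow\ \inprod{\xi-R\dot d}{\dot d}.
\end{align*}
Applying Lemma \ref{lem:ineq} at $x+t_kh$ and passing to the limit, we get
\[
\inprod{\xi}{u}\ge\inprod{u}{Ru}+2\inprod{\xi-R\dot d}{u}-\inprod{\xi-R\dot d}{\dot d}.
\]
This rearranges to $\inprod{\xi}{\dot d-u}\ge\inprod{\dot d-u}{R(\dot d-u)}$, which implies \eqref{eq:oneside}.

\smallskip
\emph{Step 4: strong convergence.} Summing \eqref{eq:oneside} over an orthonormal basis shows that, almost everywhere,
\[
\limsup_{k\to\infty}\big(\norm{F'-F_{t_k}'}^2-\tr(F'-F_{t_k}')\big)\le0 .
\]
These functions are uniformly bounded. For a ball $\mathbb B$ with outer unit normal $\mathbf n$, Fatou's lemma and the divergence theorem for Lipschitz mappings give
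\[
\limsup_{k\to\infty}\int_{\mathbb B}\norm{F'-F_{t_k}'}^2
\le\lim_{k\to\infty}\int_{\mathbb B}\tr(F'-F_{t_k}')
=\lim_{k\to\infty}\int_{\partial\mathbb B}\inprod{F-F_{t_k}}{\mathbf n}=0 .
\]
Since $\{t_k\}$ was arbitrary, the $L^2$ convergence follows. Along a subsequence, $\Prox_f'(x+t_kh)\to F'(h)$ for almost every $h\in\mathbb B$. Hence $F'(h)\in\partial_B\Prox_f(x)$ for almost every $h$. By continuity, this holds at every point of the definable open set $\Omega$ on which $F$ is $C^1$. The complement of $\Omega$ is null by (D2).

\smallskip
\emph{Step 5: the remaining points of differentiability.} Let $F$ be differentiable at $h$. By Fubini's theorem and (D1), for almost every $e$ the set $\{t>0\mid h+te\notin\Omega\}$ is finite and $J(e):=\lim_{t\downarrow0}F'(h+te)$ exists. By Step 4, $J(e)\in\partial_B\Prox_f(x)$. The mappings $e\mapsto t^{-1}(F(h+te)-F(h))$ converge locally uniformly to $e\mapsto F'(h)e$, and their Jacobians converge boundedly almost everywhere to $J(e)$. Comparing distributional derivatives gives $J(e)=F'(h)$ for almost every $e$. Thus $F'(h)\in\partial_B\Prox_f(x)$. The last assertion follows because $\partial_B\Prox_f(x)$ is closed.
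\end{proof}

\subsection{An explicit element of the B-subdifferential}

We next locate an open set on which $F$ can be differentiated explicitly. For this purpose the description of $f$ is put in reduced form, as in \cite{BS,Sha}. For a set, this means that locally $D=\{z\mid G(z)\in K\}$, where $K$ is a closed convex cone and $G(\bar z)=0$. Section \ref{sec:proc} recalls how scalar and matrix inequalities are brought into this form.

\begin{assumption}\label{ass:2}
The function $\theta$ is positively homogeneous, and $G(\bar z)=0$.
\end{assumption}

Define a subspace $L$ and a closed convex function $q:L\to[0,+\infty]$ by
\begin{equation}\label{eq:q}
L:=\big(\partial f(\bar z)-\bar v\big)^\perp,\qquad q(d):=\frac12\sup_{y\in M}\inprod{d}{H_yd}.
\end{equation}
The subspace $L$ is the $\mathcal U$-space of \cite{LOS}. For $f=\delta_D$ it equals $N_D(\bar z)^\perp$, the lineality space of the tangent cone at $\bar z$. The supremum over multipliers is the one that appears in the formulas for directional derivatives in \cite{BCS,GM}.

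\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold. Then $q$ is finite, it depends only on $f$ and $x$, and it is $C^2$ outside a closed subset of $L$ of lower dimension. For every $d\in L$ near which $q$ is $C^2$,
\begin{equation}\label{eq:Pd}
P(d):=\big(I_L+\nabla^2q(d)\big)^{-1}\Pi_L\ \in\ \partial_B\Prox_f(x).
\end{equation}
\end{theorem}

\begin{proof}
Choose $v^0$ in the relative interior of $\partial f(\bar z)$, and $\rho>0$ such that $v^0+\rho e\in\partial f(\bar z)$ for all $e\in L^\perp$ with $\norm{e}\le1$. Put $\nu:=v^0-\bar v\in L^\perp$ and $\gamma:=\max\{\norm{H_y}_2\mid\norm{y}\le\kappa\}$. We claim that
\begin{equation}\label{eq:shift}
F(h+\tau\nu)=\Prox_q(\Pi_Lh)\qquad\text{whenever }\ \tau\rho>(2+\gamma)\norm{h}.
\end{equation}
Carry out Step 1 of the preceding proof for the direction $h+\tau\nu$. The limit $p$ satisfies $d=F(h+\tau\nu)$, $y\in M$, $\norm{y}\le\kappa$ and
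\begin{equation}\label{eq:pi}
h+\tau\nu=d+\eta+H_yd .
\end{equation}
By Assumption \ref{ass:2}, $y_k\in\partial\theta(0)$. Hence $f(z)\ge\inprod{y_k}{G(z)}=f(\bar z)+\inprod{A^Ty_k}{z-\bar z}+o(\norm{z-\bar z})$, and convexity gives $A^Ty_k\in\partial f(\bar z)$. It follows that $\eta_k\in L^\perp$, and so $\eta\in L^\perp$.

For $\hat y\in M$, monotonicity gives $\inprod{y_k-\hat y}{G(z_k)}\ge0$. Dividing by $t_k^2$ and passing to the limit, we obtain
\begin{equation}\label{eq:max}
\inprod{\eta}{d}+\tfrac12\inprod{d}{(H_y-H_{\hat y})d}\ge0\qquad\forall\,\hat y\in M.
\end{equation}
The choice $\hat y=y$ shows that $\inprod{\eta}{d}\ge0$. Similarly, $\inprod{v_k-v}{d_k}\ge0$ for all $v\in\partial f(\bar z)$, so $\inprod{v-\bar v}{d}\le0$. Taking $v=v^0+\rho e$ and writing $d^\perp:=d-\Pi_Ld$, we get $\inprod{\nu}{d}\le-\rho\norm{d^\perp}$.

The inner product of \eqref{eq:pi} with $d$ now shows that $\norm{d}\le\norm{h}$. The inner product with $d^\perp$ gives
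\[
0\le\inprod{\eta}{d^\perp}=\inprod{h-d-H_yd}{d^\perp}+\tau\inprod{\nu}{d}
\le\big((2+\gamma)\norm{h}-\tau\rho\big)\norm{d^\perp}.
\]
Hence $d\in L$ and $\inprod{\eta}{d}=0$. By \eqref{eq:max}, $y$ attains the supremum defining $q(d)$, so $\Pi_LH_yd\in\partial q(d)$. Projecting \eqref{eq:pi} onto $L$ gives
\begin{equation}\label{eq:proxq}
\Pi_Lh=d+\Pi_LH_yd\in d+\partial q(d).
\end{equation}
This proves \eqref{eq:shift}.

The domain of $q$ is a subspace, since $q$ is convex and $q(\alpha d)=\alpha^2q(d)$ for real $\alpha\ne0$. If $h\in L$ is orthogonal to this subspace, then $\Prox_q(h)=0$, and \eqref{eq:proxq} forces $h=0$. So $q$ is finite. It is definable, and its generic smoothness follows from (D2). The objects $F$, $\nu$ and $L$ are defined without reference to $\theta$ and $G$. By \eqref{eq:shift} they determine $\Prox_q$, and hence $q$, because $q(0)=0$.

Finally, let $q$ be $C^2$ near $d$. Put $h:=d+\nabla q(d)$ and choose $\tau$ with $\tau\rho>(2+\gamma)\norm{h}$. By \eqref{eq:shift} and the inverse function theorem, $F$ is $C^1$ near $h+\tau\nu$, and $F'(h+\tau\nu)=P(d)$. Theorem \ref{thm:incl} gives \eqref{eq:Pd}.
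\end{proof}

\begin{remark}
For a polyhedron, let $G$ consist of the equality constraints and the active inequality constraints. Both assumptions hold, $q=0$ and $L=\Null(C_0)$. Thus $P(d)=P_0$ for every $d$. Since $\partial_B\Pi_D(x)$ is contained in the Han--Sun set, Theorem \ref{thm:main} contains \cite[Theorem 1]{LST}. More generally, consider the classical matrices
\begin{equation}\label{eq:Py}
P_y:=\big(I_L+\Pi_LH_y|_L\big)^{-1}\Pi_L,\qquad y\in M .
\end{equation}
If $\Pi_LH_y\Pi_L$ is the same for all $y\in M$, then $q$ is quadratic and $P_y=P(d)\in\partial_B\Prox_f(x)$. This applies in particular when the multiplier is unique.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Procedures for computing the generalized Jacobian}\label{sec:proc}

Throughout this section $f=\delta_D$, and the projection $\bar z=\Pi_D(x)$ is taken as known. It remains to evaluate a Hessian of $q$.

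\subsection{Convex inequality constraints}

Let $D=\{z\mid Bz=c,\ g_i(z)\le0,\ i=1,\dots,k\}$, where the functions $g_i$ are convex and $C^2$. Let $I$ be the active set at $\bar z$, and take $G(z)=(Bz-c,\,g_I(z))$ and $K=\{0\}\times\Re_-^{I}$. Assume the error bound \eqref{eq:eb}, which holds for instance if there is a Slater point. Then Assumptions \ref{ass:1} and \ref{ass:2} hold, and
\begin{gather*}
L=\{u\mid Bu=0,\ \inprod{\nabla g_i(\bar z)}{u}=0,\ i\in I\},\\
M=\Big\{(\mu,\lambda)\ \Big|\ \lambda\ge0,\ B^T\mu+\sum_{i\in I}\lambda_i\nabla g_i(\bar z)=\bar v\Big\}.
\end{gather*}
Let the columns of $N\in\Re^{n\times\ell}$ be an orthonormal basis of $L$, and put $R_\lambda:=\sum_{i\in I}\lambda_iN^T\nabla^2g_i(\bar z)N$. Under the constant rank condition, multipliers were selected by linear programming in \cite{RD,SJB}. The following rules do not need that condition.

\begin{proposition}\label{prop:nlp}
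We have $N(I_\ell+R_\lambda)^{-1}N^T\in\partial_B\Pi_D(x)$ in each of the following cases.
\begin{itemize}
\item[(i)] The pair $(\mu,\lambda)$ maximizes $\inprod{e}{R_\lambda e}$ over $M$, where $e\in\Re^\ell$ lies outside the zero sets of finitely many nonzero quadratic forms determined by the data.
\item[(ii)] The pair $(\mu,\lambda)$ maximizes over $M$, lexicographically, the entries of $R_\lambda$ in the order $(1,1)$, $(1,2)$, $(2,2)$, $(1,3)$, $(2,3)$, $(3,3),\dots$
\end{itemize}
\end{proposition}

\begin{proof}
The set $\{R_\lambda\mid(\mu,\lambda)\in M\}$ is a polyhedron of positive semidefinite matrices. It is bounded because $q$ is finite. Let $R^1,\dots,R^s$ be its distinct vertices, so that $q(Ne)=\frac12\max_j\inprod{e}{R^je}$. If a single vertex $R^j$ attains this maximum, then every maximizing $R_\lambda$ equals $R^j$, and $q(N\,\cdot)$ is quadratic near $e$ with Hessian $R^j$. Theorem \ref{thm:main} then applies. This proves (i), with the quadratic forms $R^i-R^j$, $i\ne j$.

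For (ii), take $e_i=\varepsilon^{2^i}$. The exponents $2^i+2^j$, $i\le j$, increase strictly in the stated order. Hence, for small $\varepsilon>0$, the lexicographically largest vertex is the only maximizer.
\end{proof}

Thus one linear program with a random objective suffices almost surely, and $\ell(\ell+1)/2$ linear programs always suffice.

\subsection{Semidefinite constraints}

Let $D$ be given by \eqref{eq:D}, where $B$ has full row rank and $\cG$ is $C^2$ and matrix concave, that is, $a^T\cG(\cdot)a$ is concave for every $a$. Assume that some $z^0$ satisfies $Bz^0=c$ and $\cG(z^0)\succ0$.

\begin{remark}\label{rmk:spec}
Every nonempty spectrahedron has such a description (cf.\ \cite{RG}). Let $z^0$ be a relative interior point of $D$. Each $z\in D$ is an endpoint of a segment in $D$ that has $z^0$ in its relative interior, so $\Null(\cG(z^0))\subseteq\Null(\cG(z))$. As $\cG$ is affine, the inclusion extends to the affine hull of $D$. It suffices to let $Bz=c$ describe this affine hull and to compress $\cG$ to $\Ran(\cG(z^0))$.
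\end{remark}

Let $[U_1\ U]$ be an orthogonal matrix such that the $r$ columns of $U$ span $\Null(\cG(\bar z))$. Near $\bar z$, we have $\cG(z)\succeq0$ if and only if the Schur complement
\[
g(z):=U^T\cG(z)U-U^T\cG(z)U_1\big(U_1^T\cG(z)U_1\big)^{-1}U_1^T\cG(z)U
\]
is positive semidefinite. Write $\cG_u:=\cG'(\bar z)u$. Then $g(\bar z)=0$, $g'(\bar z)=\cA$ and $g''(\bar z)=-\cQ$, where
\[
\cA u:=U^T\cG_uU,\qquad
\cQ(u,u'):=U^T\big[\cG_u\cG(\bar z)^\dagger\cG_{u'}+\cG_{u'}\cG(\bar z)^\dagger\cG_u-\cG''(\bar z)(u,u')\big]U .
\]
Take $G(z)=(Bz-c,\,g(z))$ and $K=\{0\}\times\cS^r_+$. By concavity, $\cQ(u,u)\succeq0$ for all $u$, and $u^0:=z^0-\bar z$ satisfies $Bu^0=0$ and $\cA u^0\succeq U^T\cG(z^0)U\succ0$. So Robinson's constraint qualification holds. The multipliers have the form $y=(\mu,-Y)$ with $Y$ in
\[
\cY:=\{Y\in\cS^r_+\mid\bar v+\cA^*Y\in\Ran(B^T)\},
\]
and $\inprod{u}{H_yu}=\inprod{Y}{\cQ(u,u)}\ge0$. Hence Assumptions \ref{ass:1} and \ref{ass:2} hold, with $L=\Null(B)\cap\Null(\cA)$. The set $\cY$ is compact, because $\inprod{Y}{\cA u^0}=-\inprod{\bar v}{u^0}$ on it.

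Let the columns of $V$ be an orthonormal basis of the range of an element of $\cY$ of maximal rank. By convexity, every element of $\cY$ has the form $VYV^T$ with $Y\succeq0$. Finding $V$ is a facial reduction, and under strict complementarity one can take $V=I_r$. Put $\widehat\cA u:=V^T(\cA u)V$ and $\widehat\cQ(u,u'):=V^T\cQ(u,u')V$. For $d\in L$, consider the dual pair of linear semidefinite programs
\begin{equation}\label{eq:sdp}
\begin{aligned}
2q(d)&=\max\big\{\inprod{Y}{\widehat\cQ(d,d)}\mid Y\succeq0,\ \bar v+\widehat\cA^*Y\in\Ran(B^T)\big\}\\
&=\min\big\{-\inprod{\bar v}{w}\mid Bw=0,\ S:=\widehat\cA w-\widehat\cQ(d,d)\succeq0\big\}.
\end{aligned}
\end{equation}
The first feasible set is compact and contains a positive definite matrix. Therefore both optimal values are attained and equal, and a feasible pair is optimal if and only if $YS=0$. Neither solution need be unique. Matrices of order zero are allowed and contribute nothing to the formulas below.

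\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm {\sc Bjac}: An element of $\partial_B\Pi_D(x)$ for the set \eqref{eq:D}.}
\begin{description}
\item[Step 1.] Given $x$ and $\bar z=\Pi_D(x)$, form $L$, $\widehat\cA$ and $\widehat\cQ$.
\item[Step 2.] Draw $d$ from the standard Gaussian distribution on $L$. Find any optimal pair $(Y,S)$ of \eqref{eq:sdp}. Let the columns of $W$ span $\Null(S)$.
\item[Step 3.] Put $E(u,w):=\widehat\cA w-2\widehat\cQ(d,u)$. Let the columns of $N=[N_1^T\ N_2^T]^T$, with $n$ rows in each block, span
\[
\cE:=\{(u,w)\in L\times\Null(B)\mid W^TE(u,w)W=0\}.
\]
Let $\Gamma$ be the symmetric matrix of the quadratic form
\[
(u,w)\mapsto\norm{u}^2+\inprod{Y}{\widehat\cQ(u,u)}+\inprod{Y}{E(u,w)S^\dagger E(u,w)}.
\]
\item[Step 4.] Return
\begin{equation}\label{eq:out}
P:=N_1(N^T\Gamma N)^\dagger N_1^T .
\end{equation}
\end{description}}}
\medskip

\begin{theorem}\label{thm:sdp}
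Let $D$ be as above, for instance any nonempty spectrahedron, and let $x\in\Re^n$. There is a nonzero polynomial $\chi$ on $L$ such that, for every $d\in L$ with $\chi(d)\ne0$ and every optimal pair $(Y,S)$ of \eqref{eq:sdp}, the matrix \eqref{eq:out} equals $P(d)$. In particular, Algorithm {\sc Bjac} returns an element of $\partial_B\Pi_D(x)$ with probability one.
\end{theorem}

\begin{proof}
Let $\cK$ be the semialgebraic set of triples $(d,Y,w)$ such that $d\in L$ and $(Y,w)$ solves \eqref{eq:sdp}. Partition $\cK$ into finitely many semialgebraic $C^1$ manifolds. Call $d$ exceptional if $q$ is not $C^2$ near $d$, or if $d$ is a critical value of the projection of one of these manifolds to $L$. By (D2) and (D3), the exceptional points form a semialgebraic set of lower dimension in $L$. They therefore lie in the zero set of a nonzero polynomial $\chi$.

Let $\chi(d)\ne0$, fix a point of $\cK$ over $d$, and let $u\in L$. Some $C^1$ curve in $\cK$, defined for $s$ of both signs, passes through this point with a velocity of the form $(u,\dot Y,\dot w)$. Along it, $\dot S=E(u,\dot w)$, $B\dot w=0$ and $\widehat\cA^*\dot Y\in\Ran(B^T)$. Since $Y(s)$ is optimal for $d(s)$, we have $\inprod{\nabla q(d(s))}{u}=\inprod{Y(s)}{\widehat\cQ(d(s),u)}$. Differentiation gives
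\begin{equation}\label{eq:hess1}
\inprod{u}{\nabla^2q(d)u}=\inprod{Y}{\widehat\cQ(u,u)}+\inprod{\dot Y}{\widehat\cQ(d,u)}.
\end{equation}
Use block notation with respect to $\Ran(S)\oplus\Null(S)$. Then $S=\Diag(S_{11},0)$ with $S_{11}\succ0$, and $Y=\Diag(0,Y_{22})$. From $S(s)\succeq0$, $Y(s)\succeq0$ and $Y(s)S(s)=0$ we obtain
\[
\dot S_{22}=0,\qquad \dot Y_{11}=0,\qquad \dot Y_{21}=-Y_{22}\dot S_{21}S_{11}^{-1}.
\]
In particular, $(u,\dot w)\in\cE$. The bilinear form $\beta(E,E'):=\tr(YES^\dagger E')$ on symmetric matrices is symmetric and positive semidefinite. Let $w$ be any vector with $(u,w)\in\cE$, and put $E=E(u,w)$. Then $E_{22}=0$ and $\inprod{\dot Y}{\widehat\cA w}=0$, so
\[
\inprod{\dot Y}{\widehat\cQ(d,u)}=-\tfrac12\inprod{\dot Y}{E}=-\tr(\dot Y_{21}E_{12})=\beta(\dot S,E).
\]
This holds also for $E=\dot S$. Hence $\beta(\dot S,E-\dot S)=0$, and so $\beta(E,E)\ge\beta(\dot S,\dot S)=\inprod{\dot Y}{\widehat\cQ(d,u)}$. Together with \eqref{eq:hess1}, this proves that, for all $u\in L$,
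\begin{equation}\label{eq:hess2}
\inprod{u}{\nabla^2q(d)u}=\inprod{Y}{\widehat\cQ(u,u)}+\min_{w:\,(u,w)\in\cE}\inprod{Y}{E(u,w)S^\dagger E(u,w)} .
\end{equation}

Since $N^T\Gamma N\succeq N_1^TN_1$, we have $\Ran(N_1^T)\subseteq\Ran(N^T\Gamma N)$. Thus, for each $h\in\Re^n$, the vector $\zeta=(N^T\Gamma N)^\dagger N_1^Th$ minimizes $\frac12\inprod{N\zeta}{\Gamma N\zeta}-\inprod{h}{N_1\zeta}$. By \eqref{eq:hess2}, $Ph=N_1\zeta$ minimizes $\frac12\inprod{u}{(I_L+\nabla^2q(d))u}-\inprod{h}{u}$ over $u\in L$. Therefore $Ph=P(d)h$, and Theorem \ref{thm:main} completes the proof.
\end{proof}

The first term on the right of \eqref{eq:hess2} is the classical one, which leads to \eqref{eq:Py}. The second accounts for the motion of the maximizing multiplier along the curved boundary of $\cY$.

\begin{remark}
Let $D=\{X\in\cS^n\mid Xe=e,\ X\ge0,\ X\succeq0\}$ be the positive semidefinite part of the Birkhoff polytope, where $e$ is the all-ones vector. The matrix $\frac12(I_n+ee^T/n)$ is a Slater point. If $\overline X$ is the projection and the columns of $U_0$ span $\Null(\overline X)$, then
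\[
L=\{H\in\cS^n\mid He=0,\ \ U_0^THU_0=0,\ \ H_{ij}=0\text{ whenever }\overline X_{ij}=0\}.
\]
Moreover, $q(H)$ is the maximum of $\inprod{\Lambda}{H\overline X^\dagger H}$ over all multipliers $\Lambda\succeq0$ of the constraint $X\succeq0$. Theorem \ref{thm:sdp} applies whatever the rank and the zero pattern of $\overline X$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Quadratic programming problems with spectrahedral constraints}\label{sec:qp}

Let $D$ be a nonempty spectrahedron, and consider
\[
\min\Big\{\frac12\inprod{z}{Cz}+\inprod{c_0}{z}\mid z\in D\Big\},\qquad C\succeq0 .
\]
Apply to this problem the dual augmented Lagrangian method of \cite[Section 4]{LST}. Given a penalty parameter $\sigma>0$ and the current iterate $\hat z$, the subproblem is the equation
\begin{equation}\label{eq:sub}
\Phi(w):=Cw-C\,\Pi_D(x(w))=0,\quad w\in\Ran(C),\qquad\text{where } x(w):=\hat z-\sigma(Cw+c_0).
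\end{equation}
The mapping $\Phi$ is continuous and strongly monotone on $\Ran(C)$, so \eqref{eq:sub} has a unique solution $\bar w$. Once Theorem \ref{thm:sdp} is available, the standard argument for semismooth Newton methods \cite{QS} applies with no regularity condition on $D$.

\begin{proposition}
Let $P_j$ be the output of Algorithm {\sc Bjac} at $x(w^j)$, with a fresh random direction for each $j$. Let $w^{j+1}\in\Ran(C)$ satisfy
\[
\norm{(C+\sigma CP_jC)(w^{j+1}-w^j)+\Phi(w^j)}\le\norm{\Phi(w^j)}^2 .
\]
If $w^0\in\Ran(C)$ is close enough to $\bar w$, then almost surely $w^j\to\bar w$ Q-superlinearly.
\end{proposition}

\begin{proof}
Almost surely, $P_j\in\partial_B\Pi_D(x(w^j))$ for all $j$. Lipschitz semialgebraic mappings are semismooth \cite{BDL}. Hence $\Pi_D(x')-\Pi_D(x(\bar w))-P(x'-x(\bar w))=o(\norm{x'-x(\bar w)})$, uniformly in $P\in\partial\Pi_D(x')$. Since $\Phi$ is Lipschitz, it follows that $(C+\sigma CP_jC)(w^{j+1}-\bar w)=o(\norm{w^j-\bar w})$. The conclusion follows because $C+\sigma CP_jC\succeq C$ and $C$ is positive definite on $\Ran(C)$.
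\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sec:ex}

In each example, $D$ agrees near the origin with the epigraph of a convex function $\phi$ with $\phi(0)=0$ and $\nabla\phi(0)=0$. We take $x=(0,-1)$, so that $\bar z=0$. Every $x'$ near $x$ can be written as
\begin{equation}\label{eq:epi}
x'=(\zeta,\phi(\zeta))+\lambda(w,-1),\qquad \Pi_D(x')=(\zeta,\phi(\zeta)),\qquad w\in\partial\phi(\zeta),
\end{equation}
where $(\zeta,w,\lambda)\to(0,0,1)$ as $x'\to x$. Whenever $\Pi_D'(x')$ exists, it is symmetric, has its eigenvalues in $[0,1]$ and annihilates $(w,-1)$. If $\phi$ is $C^2$ near $\zeta$, then differentiating \eqref{eq:epi} gives
\begin{equation}\label{eq:epiJ}
\Pi_D'(x')=T\big(I+ww^T+\lambda\nabla^2\phi(\zeta)\big)^{-1}T^T,\qquad T:=[\,I\ \ w\,]^T .
\end{equation}

\subsection{The classical formula fails for every multiplier}

By Proposition \ref{prop:nlp}, formula \eqref{eq:Py} is correct for scalar inequalities if the multiplier is chosen well. This is no longer true for a $4\times4$ linear matrix inequality, even under strict complementarity.

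\begin{proposition}\label{prop:fail}
Let $x=(0,-1)$ and
\[
D=\left\{(X,\tau)\in\Re^{2\times2}\times\Re\ \middle|\ \begin{bmatrix}2\tau I_2&X\\ X^T&I_2\end{bmatrix}\succeq0\right\}.
\]
Every element of $\partial\Pi_D(x)$ has trace at most $5/2$. For every description of $D$ satisfying Assumptions \ref{ass:1} and \ref{ass:2}, and every $y\in M$, we have $\tr P_y\ge8/3$. Hence no convex combination of the matrices \eqref{eq:Py} is a Clarke generalized Jacobian.
\end{proposition}

\begin{proof}
For the displayed description, $L=\Re^{2\times2}\times\{0\}$, $\cY=\{Y\succeq0\mid\tr Y=1/2\}$ and $\cQ((X,0),(X,0))=2XX^T$. Thus $q(X)=\frac12\norm{X}_2^2$, and $D$ is the epigraph of $q$. Introduce orthonormal coordinates $a,b\in\Re^2$ by
\[
X=\frac1{\sqrt2}\begin{bmatrix}a_1+b_1&b_2-a_2\\ a_2+b_2&a_1-b_1\end{bmatrix},\qquad\text{so that}\qquad q(a,b)=\frac14(\norm{a}+\norm{b})^2 .
\]
By Theorem \ref{thm:main}, $q$ is the same for every description. So $\inprod{e}{H_ye}\le2q(e)=1/2$ for each of the four coordinate vectors $e$. The eigenvalues of $\Pi_LH_y|_L$ are therefore nonnegative with mean at most $1/2$. Jensen's inequality gives $\tr P_y\ge4/(1+\frac12)=8/3$.

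Now let $x'$ be near $x$, with $\zeta=(a,b)$ in \eqref{eq:epi}. Suppose first that $a\ne0$ and $b\ne0$, and put $\alpha:=\norm{a}/(\norm{a}+\norm{b})$. The eigenvalues of $\nabla^2q(\zeta)$ are $0$, $1$, $1/(2\alpha)$ and $1/(2-2\alpha)$. By the concavity of $s\mapsto s/(1+s)$,
\[
\tr\big(I+\nabla^2q(\zeta)\big)^{-1}=\frac32+\frac{2\alpha}{1+2\alpha}+\frac{2-2\alpha}{3-2\alpha}\le\frac52 .
\]
Then \eqref{eq:epiJ} gives $\tr\Pi_D'(x')\le\frac52(1+\norm{w}^2)\max\{1,1/\lambda\}$.

Next consider the set of points $x'$ for which $b=0$. The derivative of a Lipschitz mapping vanishes almost everywhere on its zero set. So, almost everywhere on this set, the range of $\Pi_D'(x')$ is orthogonal to both $b$-coordinates and to $(w,-1)$. Its rank, and hence its trace, is then at most $2$. The case $a=0$ is the same.

For each $\varepsilon>0$ we thus have $\tr\Pi_D'\le5/2+\varepsilon$ almost everywhere on some open neighborhood of $x$. The bound extends to every point of differentiability in that neighborhood: by the divergence theorem, the trace at such a point is the limit of its averages over small balls. Taking limits and convex combinations completes the proof.
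\end{proof}

\subsection{The hypotheses and the conclusion of Theorem \ref{thm:incl}}

\begin{example}
Let $\phi:\Re\to\Re$ be the $C^{1,1}$ function with $\phi(0)=\phi'(0)=0$ whose second derivative is $2$ on the intervals $(\frac1{2j+1},\frac1{2j})$, $j\ge1$, and is $0$ almost everywhere else. Let $D$ be its epigraph. We have $\phi'(s)=0$ for $s\le0$, and $\phi'(s)=s+o(s)$ as $s\downarrow0$. By \eqref{eq:epi}, the directional derivative exists, and $F(h)=(h_1/2,0)$ for $h_1>0$.

Let $\zeta$ be $0$ or an endpoint of one of the intervals. Then $\phi'$ has two different one-sided derivatives at $\zeta$. A Jacobian $\Pi_D'(x')$ would map both vectors $(1+\lambda\phi''_\pm(\zeta),w)$ to $(1,w)$. It would thus annihilate $(1,0)$ as well as $(w,-1)$, which is impossible because $(1,w)\neq0$. At all other points \eqref{eq:epiJ} applies. Consequently,
\[
\partial_B\Pi_D(x)=\{\Diag(1,0),\ \Diag(1/3,0)\},
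\]
and this set does not contain $F'(h)=\Diag(1/2,0)$ for $h_1>0$.

The set $D$ has three convex descriptions, and each of them violates just one hypothesis of Theorem \ref{thm:incl}.
\begin{itemize}
\item Take $G(s,\tau)=\phi(s)-\tau$ and $K=\Re_-$. There is a Slater point, but $G$ is only $C^{1,1}$.
\item Take $G(z)=z$ and $K=D$. Then $K$ is not definable.
\item Write $D$ as an intersection of half-planes $\inprod{a_j}{z}\le b_j$, $j\ge1$, with $\norm{a_j}=1$ and $b_j\ge0$. Take the convex $C^2$ function $G(z)=\sum_j2^{-j}\max\{\inprod{a_j}{z}-b_j,0\}^3$ and $K=\Re_-$. Then Assumption \ref{ass:1}(a) fails.
\end{itemize}
\end{example}

\begin{example}
For small $\varepsilon>0$, let
\[
D=\{(s,\tau)\mid -\varepsilon\le s\le\varepsilon,\ \ \tau\ge s^2/2,\ \ \tau\ge s^2/2+s^5\sin(1/s)\}.
\]
The constraints are convex and $C^2$ for $s$ near $0$, and there is a Slater point. Here $q(s)=s^2/2$, and Theorem \ref{thm:main} gives $\Diag(1/2,0)\in\partial_B\Pi_D(x)$. Taking $\nu=0$ in \eqref{eq:shift} shows that $F(h)=(h_1/2,0)$ for all $h$.

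For all large $j$, the boundary of $D$ has a corner $z_j$ above $s=1/(j\pi)$. The ray $x+t(1,0)$, $t>0$, crosses the interior of $z_j+N_D(z_j)$ at parameters $t_j\to0$, and $\Pi_D'=0$ there. Hence $\Pi_D$ is not semismooth at $x$, and $F_t'$ does not converge pointwise to $F'$. Moreover, the inclusion in Theorem \ref{thm:incl} is strict. Deleting the term $s^5\sin(1/s)$ leaves the second order data at $\bar z$ unchanged but removes $0$ from $\partial_B\Pi_D(x)$. So no formula based on these data can produce the whole B-subdifferential; compare \cite{GO16}.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:con}

The explicit generalized Jacobian of Li, Sun and Toh is the flat case of the formula $(I_L+\nabla^2q(d))^{-1}\Pi_L$. We have shown that this formula gives an element of the B-subdifferential at every point, for every spectrahedron and for convex $C^2$ systems with a definable cone in reduced form that satisfy an error bound. As in the polyhedral case, it needs no linear independence and does not depend on the description of the set. Our procedures assume that the projection and the auxiliary programs are solved exactly, and for matrix inequalities they use a random direction. We have not studied their behavior under rounding errors, and we do not know a simple deterministic choice of the direction in the semidefinite case.

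\begin{thebibliography}{99}\small

\bibitem{BDL} J. Bolte, A. Daniilidis and A. Lewis, Tame functions are semismooth, Math. Program., 117 (2009), pp.~5--19.

\bibitem{BCS} J. F. Bonnans, R. Cominetti and A. Shapiro, Sensitivity analysis of optimization problems under second order regular constraints, Math. Oper. Res., 23 (1998), pp.~806--831.

\bibitem{BS} J. F. Bonnans and A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York, 2000.

\bibitem{CLST} Y. Cui, L. Liang, D. Sun and K.-C. Toh, On degenerate doubly nonnegative projection problems, Math. Oper. Res., 47 (2022), pp.~2219--2239.

\bibitem{DFL} C. Ding, F. Feng and X. Li, Semismooth Newton methods for degenerate polyhedral projection, arXiv:2607.12551, 2026.

\bibitem{vdDM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Math. J., 84 (1996), pp.~497--540.

\bibitem{GM} H. Gfrerer and B. S. Mordukhovich, Second-order variational analysis of parametric constraint and variational systems, SIAM J. Optim., 29 (2019), pp.~423--453.

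\bibitem{GO16} H. Gfrerer and J. V. Outrata, On computation of limiting coderivatives of the normal-cone mapping to inequality systems and their applications, Optimization, 65 (2016), pp.~671--700.

\bibitem{GO22} H. Gfrerer and J. V. Outrata, On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives, J. Math. Anal. Appl., 508 (2022), 125895.

\bibitem{HS} J. Han and D. Sun, Newton and quasi-Newton methods for normal maps with polyhedral sets, J. Optim. Theory Appl., 94 (1997), pp.~659--676.

\bibitem{IJTW} H. Im, W. L. Jung, D. Torregrosa-Bel\'en and H. Wolkowicz, Projection, degeneracy, and singularity degree for spectrahedra, arXiv:2407.06408, 2024.

\bibitem{LOS} C. Lemar\'echal, F. Oustry and C. Sagastiz\'abal, The $\mathcal U$-Lagrangian of a convex function, Trans. Amer. Math. Soc., 352 (2000), pp.~711--729.

\bibitem{LLT} X. Li, M. Lin and K.-C. Toh, On the B-subdifferential of proximal operators of affine-constrained $\ell_1$ regularizer, arXiv:2510.06642, 2025.

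\bibitem{LST} X. Li, D. Sun and K.-C. Toh, On the efficient computation of a generalized Jacobian of the projector over the Birkhoff polytope, Math. Program., 179 (2020), pp.~419--446.

\bibitem{Loi} T. L. Loi, Thom stratifications for functions definable in o-minimal structures on $(\mathbb R,+,\cdot)$, C. R. Acad. Sci. Paris S\'er. I Math., 324 (1997), pp.~1391--1394.

\bibitem{MS} L. Minchenko and S. Stakhovski, On relaxed constant rank regularity condition in mathematical programming, Optimization, 60 (2011), pp.~429--440.

\bibitem{PR} J.-S. Pang and D. Ralph, Piecewise smoothness, local invertibility, and parametric analysis of normal maps, Math. Oper. Res., 21 (1996), pp.~401--426.

\bibitem{PSS} J.-S. Pang, D. Sun and J. Sun, Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems, Math. Oper. Res., 28 (2003), pp.~39--63.

\bibitem{QS} L. Qi and J. Sun, A nonsmooth version of Newton's method, Math. Program., 58 (1993), pp.~353--367.

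\bibitem{RD} D. Ralph and S. Dempe, Directional derivatives of the solution of a parametric nonlinear program, Math. Program., 70 (1995), pp.~159--172.

\bibitem{RG} M. Ramana and A. J. Goldman, Some geometric results in semidefinite programming, J. Global Optim., 7 (1995), pp.~33--50.

\bibitem{Rob92} S. M. Robinson, Normal maps induced by linear transformations, Math. Oper. Res., 17 (1992), pp.~691--714.

\bibitem{Sch} S. Schechtman, The gradient's limit of a definable family of functions admits a variational stratification, arXiv:2402.08272, 2024.

\bibitem{Sha} A. Shapiro, On a class of nonsmooth composite functions, Math. Oper. Res., 28 (2003), pp.~677--692.

\bibitem{SJB} P. Stechlinski, J. J\"aschke and P. I. Barton, Generalized sensitivity analysis of nonlinear programs using a sequence of quadratic programs, Optimization, 68 (2019), pp.~485--508.

\bibitem{Vis} A. Visintin, Strong convergence results related to strict convexity, Comm. Partial Differential Equations, 9 (1984), pp.~439--466.

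\bibitem{YGY} Z. Yang, Z. Gu and Y. Yuan, Efficient and provably convergent end-to-end training of deep neural networks with linear constraints, arXiv:2605.11526, 2026.

\end{thebibliography}

\end{document}
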